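# THE KNAPSACK PROBLEM: A SHARP RELATION AMONG THE VARIABLES OF AN OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glover's exchange theorem limits the variables of an optimal knapsack solution, provided the upper bounds on the other variables leave room for the exchange. This paper gives limits that hold for all upper bounds, when the weights are integers not exceeding $\Delta$. Let $d_1\ge d_2\ge\cdots$ be the numbers of units, weight by weight, in which the lexicographically largest optimal solution differs from the rounded-down fractional solution. We prove
$$d_1+2d_2+3d_3+\cdots\le 3\Delta+O(\Delta^{0.99}),$$
and show that the constant 3 cannot be lowered. In particular at most $(\sqrt6+o(1))\sqrt\Delta$ different weights are changed, and $\sqrt6$ is also best possible. The results are asymptotic in $\Delta$: the constant in the error term is not computed.

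## Form of the Problem.

We consider the bounded variable problem

$$\text{Maximize } cx\quad\text{subject to}\quad ax\le b,\quad 0\le x_i\le\alpha_i,\quad x\text{ integer}.\tag{1}$$

The profits $c_i$ are positive reals. The numbers $a_i$, $\alpha_i$ and $b$ are positive integers, and $\Delta=\max a_i$. We assume $\sum a_i\alpha_i>b$, and index the variables so that $c_1/a_1\ge\cdots\ge c_n/a_n$.

Let $p$ be the largest index with $\sum_{i<p}a_i\alpha_i\le b$. Rounding down Dantzig's fractional optimum gives the solution
$$\bar x_i=\alpha_i\ \ (i<p),\qquad \bar x_p=\Big[\big(b-\sum_{i<p}a_i\alpha_i\big)/a_p\Big],\qquad \bar x_i=0\ \ (i>p),$$
where brackets denote the integer part. Throughout, $x^*$ is the lexicographically largest optimal solution. It is the first optimum reached by an enumeration in decreasing lexicographic order.

For each weight $w$ put
$$d^+(w)=\sum_{a_i=w}\max(x_i^*-\bar x_i,0),\qquad d^-(w)=\sum_{a_i=w}\max(\bar x_i-x_i^*,0),$$
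and let $d=d^++d^-$. Given any finite list $g$ of nonnegative integers, write $g_1\ge g_2\ge\cdots$ for its entries in decreasing order, and define its **mass** by
$$m(g)=g_1+2g_2+3g_3+\cdots.$$

We first review what exchange arguments have established about $x^*$, and then state the new relations.

## Glover's Relation and Its Successors.

Theorem 1 of Glover [10] concerns nonnegative integers $h_i$, with $h_k>0$, that satisfy three conditions:

- (value) $\sum_{i\ne k}h_ic_i\ge h_kc_k$;
- (weight) $\sum_{i\ne k}h_ia_i\le h_ka_k$;
- (room) $[(b-a_kh_k)/a_i]+h_i\le\alpha_i$ whenever $i\ne k$ and $h_i>0$.

It concludes that $x_k<h_k$ in some optimal solution. For unbounded variables this rule is now called threshold dominance [1]. The room condition requires each substitute item to be available in a quantity that fills the rest of the knapsack. The theorem therefore says little when the $\alpha_i$ are restrictive.

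Later work avoids this requirement by choosing the exchange after comparing $x^*$ with $\bar x$. The bound $\sum d_k\le2\Delta$ follows in this way from Lambert's bound on zero-sum sequences [13]; see Eisenbrand and Weismantel [9] and Polak, Rohwedder and Węgrzycki [15]. Jin [11], using a theorem of Conlon, Fox and Pham [7], showed that only $O(\sqrt\Delta)$ of the $d_k$ are nonzero.

Chen, Lian, Mao and Zhang [6], Bringmann [4] and Jin [12] took multiplicities into account. In particular, [12] gives $d_k=O(\Delta/k^2)$ up to logarithmic factors. Vaughn [16] has recently proved an explicit form of the underlying lemma on common subset sums.

These results do not determine the constant in the bound on $d_k$. They also bound each $d_k$ separately, and even the estimate $d_k=O(\Delta/k^2)$ for every $k$ gives only $m(d)=O(\Delta\log\Delta)$.

## Relations for Arbitrary Upper Bounds.

All proofs are deferred to the appendix. The letter $C$ denotes one absolute constant.

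**Theorem 1.** For every problem (1),

(i) $m(d)\le3\Delta+C\Delta^{0.99}$;

(ii) $m(d^+)$ and $m(d^-)$ are each at most $2\Delta+C\Delta^{0.99}$.

Since $m(g)\ge g_kk(k+1)/2$, the theorem yields individual bounds.

**Corollary to Theorem 1.** Uniformly in $k$, as $\Delta\to\infty$,
$$d_k\le\frac{(6+o(1))\Delta}{k(k+1)},\qquad d_k^{\pm}\le\frac{(4+o(1))\Delta}{k(k+1)}.$$
Hence $x^*$ differs from $\bar x$ in at most $(\sqrt6+o(1))\sqrt\Delta$ distinct weights. The variables with $i>p$ and $x_i^*>0$ have at most $(2+o(1))\sqrt\Delta$ distinct weights.

The next theorem shows that mass is the right quantity to bound. Any list whose first entry is small compared with its mass can be realized with $3\Delta$ asymptotically no larger than that mass.

**Theorem 2.** Let $g_1\ge\cdots\ge g_s\ge1$ be integers, put $g_k=0$ for $k>s$, and let
$$\beta=(g_1-g_2)+(g_4-g_5)+(g_7-g_8)+\cdots\le g_1 .$$
There are problems (1), with distinct weights and a unique optimal solution, in which respectively

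(i) $d_k\ge g_k$ for all $k$, and $3\Delta\le m(g)+2\beta+s+7$;

(ii) $d_k^+\ge g_k$ for all $k$, and $2\Delta\le m(g)+\sum g_k+s+3$.

Taking every $g_k=1$ shows that the constants 3 and 2 of Theorem 1, and the constants $\sqrt6$ and 2 of the corollary, cannot be lowered. Taking equal $g_k$ shows that the corollary's bound on $d_s$ is asymptotically attained for every fixed $s\not\equiv1\pmod3$.

**Example.**

Maximize $\quad240x_1+216x_2+48x_3+24x_4+184x_5+161x_6$

subject to $\quad10x_1+9x_2+2x_3+x_4+8x_5+7x_6\le23$,

with $\alpha_5=2$ and the other $\alpha_i=1$.

This is the construction of Theorem 2(i) for six entries equal to 1. Here $\bar x=(1,1,1,1,0,0)$ has value 528, while the unique optimum $(0,0,0,0,2,1)$ has value 529. All six weights change, although $\Delta=10$.

Theorem 1 does not say which variables carry the large deviations. The following result restricts named variables, in the manner of Glover's theorem.

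**Theorem 3.** Let $k>p$, and let $h_i$ be integers with $0\le h_i\le\alpha_i$ for $p<i<k$. Put $h(w)=\sum_{p<i<k,\ a_i=w}h_i$. If $m(h)>8\Delta+4C\Delta^{0.99}$, then
$$\sum_{i\ge k}a_ix_i^*<\sum_{p<i<k}a_ih_i .$$
In particular $x_k^*<h_k$ for every $h_k$ with $\sum_{p<i<k}a_ih_i\le h_ka_k$.

Thus the weight condition is kept, while the value and room conditions are replaced by conditions on the position and spread of the substitute items. Bounds of this form, with logarithmic factors, appear in [4] and [6]. The constant 8 is not claimed to be best possible. Glover's theorem is not a special case of Theorem 3, and it does not need integer weights. The two can be combined by imposing his bounds first, since the $\alpha_i$ are arbitrary.

Theorems 1 and 3 rest on a statement about integers. A *sequence* is a finite multiset of nonzero integers. Its mass is the mass of the list of multiplicities of its absolute values. A nonempty sequence is *minimal zero-sum* if its sum is zero and no nonempty proper subsequence has sum zero.

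**Theorem 4.** A minimal zero-sum sequence with terms in $[-\Delta,\Delta]$ has mass at most $3\Delta+C\Delta^{0.99}$. Its positive terms have mass at most $2\Delta+C\Delta^{0.99}$, and so do its negative terms.

The same weighted sum occurs in Balandraud's theorem on subsequence sums modulo a prime [2]. Our proof finds a modulus and a multiplier that turn the terms, apart from a part of small mass, into positive integers of small sum. Nguyen and Vu [14] obtained structure of this kind for prime moduli.

Two further ideas are borrowed. The removal of near-common divisors follows the dense subset sum method [5]. Reserving a few terms, lifting the rest to a lattice, and rounding there follows Conlon, Fox and Pham [8]; see also the algorithms of Chen, Mao and Zhang as described by Zhou [17].

## Conclusion.

For integer weights, the limit that exchanges place on the mass of $x^*-\bar x$ has been determined to first order, with no condition on the profits or the upper bounds. Mass cannot decrease as further variables are fixed, so the relation can in principle be used to discard partial solutions in an enumeration. Practical use would require an explicit value of $C$. We do not know whether $m(d)\le3\Delta$ always holds.

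## APPENDIX

**Notation and elementary facts.** For a sequence $S$ we write:

- $|S|$ for its number of terms, and $\nu(S)$ for its number of distinct absolute values;
- $\sigma(S)$ for its sum, and $R(S)$ for the sum of the absolute values of its terms;
- $\Sigma(S)$ for its set of subsequence sums, including 0;
- $S^+$ and $S^-$ for its positive and negative terms.

The distance from $t$ to the nearest integer is $\|t\|$.

A *ranking* assigns distinct positive integers $f(w)$ to the absolute values $w$ occurring in $S$. By rearrangement, $m(S)$ is the least value of $\sum_{z\in S}f(|z|)$ over all rankings. Hence mass is monotone under inclusion, and
$$m(S)\le\nu(S)|S|\le|S|^2,\qquad m(S)\le R(S).\tag2$$
Moreover
$$\sqrt{m(S\cup S')}\le\sqrt{m(S)}+\sqrt{m(S')}.\tag3$$
To prove (3), take optimal rankings $f,f'$, infinite where undefined, and let $0<\lambda<1$. Put $f''=\min(f/\lambda,f'/(1-\lambda))$. At most $t$ absolute values have $f''\le t$, so ordering by $f''$ gives each one a rank at most $f''$. Thus $m(S\cup S')\le m(S)/\lambda+m(S')/(1-\lambda)$, and we optimize over $\lambda$.

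Suppose $S$ is nonempty and has no nonempty zero-sum subsequence. Appending $-\sigma(S)$ then gives a minimal zero-sum sequence. We call this *closing* $S$.

A minimal zero-sum sequence in $[-\Delta,\Delta]$ has at most $2\Delta$ terms [13]. Indeed, order it by taking a negative term exactly when the current partial sum is positive. The successive partial sums are distinct and lie in $(-\Delta,\Delta]$.

**Proof of Theorem 1, given Theorem 4.** Assume $x^*\ne\bar x$. Form a sequence $S$ with a term $a_i$ for each unit added to $\bar x$, and a term $-a_i$ for each unit removed. Every removed unit has a smaller index than every added unit.

If a nonempty subsequence summed to zero, undoing those changes would give a feasible solution that is lexicographically larger than $x^*$ and has no smaller value. So no such subsequence exists. Also
$$0\le cx^*-c\bar x\le(c_p/a_p)\,\sigma(S),\qquad \sigma(S)\le b-a\bar x<\Delta.$$
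Close $S$ and apply Theorem 4. ∎

**Proof of Theorem 2.** Let $T$ be a minimal zero-sum sequence with a positive term $z_0$ and a negative term of larger absolute value. We build a problem from $T$. Take $b=\sigma(T^+)$, and provide one unit of weight $|z|$ for each term $z$ of $T$ other than the chosen copy of $z_0$. Equal weights are grouped into one variable.

Units from $T^+$ come first and earn $b+1$ per unit of weight. Units from $T^-$ follow, heaviest first, and earn $b$ per unit of weight. Then $\bar x$ takes exactly the units from $T^+$.

By minimality, the only exact filling of the knapsack takes exactly the units from $T^-$. Its value $b^2$ exceeds $(b+1)(b-1)$, so it is the unique optimum. It remains to choose $T$.

(i) Put $h_2=g_2+\beta+1$, $h_3=g_3+1$, and $h_k=g_k$ otherwise. With congruences modulo 3, we have $\sum_{k\equiv1}h_k-\sum_{k\equiv2}h_k=-1$. Hence
$$N=\sum kh_k=m(g)+2\beta+5$$
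is congruent to $-1$. Let $T$ contain $h_k$ copies of
$$z_k=(k+N)/3,\quad (k-N)/3,\quad k/3\qquad\text{for }k\equiv1,\ 2,\ 0\text{ respectively}.$$
Its sum is zero. It is minimal because $3z_k\equiv k\pmod N$ and $\sum kh_k=N$.

One checks that $N>2\max(s,3)$. So the $|z_k|$ are distinct, and the negative terms are below $-1$. Take $z_0=z_3=1$. Then $d(|z_k|)\ge g_k$ and $3\Delta\le N+\max(s,3)$.

(ii) Put $z_0=\sum\lceil k/2\rceil g_k$ and $N=z_0+1$. Let $T^-$ contain $g_k$ copies of $-k/2$ for even $k$, and $g_k$ copies of $-N-(k+1)/2$ for odd $k$. Let $T^+$ consist of $z_0$ and $\sum_{k\text{ odd}}g_k$ copies of $N$.

Reduction modulo $N$ shows that a zero-sum subsequence contains all of $T^-$ or none of it. So $T$ is minimal. Finally $2\Delta\le2N+s+1\le m(g)+\sum g_k+s+3$. ∎

**Proof of Theorem 3, given Theorem 4.** Put $G=2\Delta+C\Delta^{0.99}$. Split the $h_i$ units of each item $i$, $p<i<k$, into $\min(h_i,x_i^*)$ used units and the remainder. The used units have mass at most $G$ by Theorem 1(ii). By (3), the sequence $S$ of remaining weights has mass greater than $G$. All of its units can be added to $x^*$ without exceeding any $\alpha_i$.

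If the conclusion fails, $x^*$ contains units of index at least $k$ whose weights form a sequence $S'$ with $0\le\sigma(S')-\sigma(S)<\Delta$. The sequence $S\cup(-S')$ must have a nonempty zero-sum subsequence, since otherwise closing it would contradict Theorem 4. The corresponding exchange gives an optimal solution lexicographically larger than $x^*$, a contradiction. ∎

**Two lemmas for Theorem 4.** From now on $\Delta$ is a sufficiently large integer, all implied constants are absolute, and
$$\varepsilon=\Delta^{-1/50},\qquad \ell=\lceil2\log_2\Delta\rceil,\qquad \delta=\frac1{4\ell(\ell+3)}.$$
In both lemmas $Q$ is a sequence of at most $2\Delta$ terms in $[-\Delta,\Delta]$. The first lemma combines greedy growth of subset sums with Bogolyubov's Fourier argument.

**Lemma 1.** There are a subsequence $U$ of $Q$ with $|U|\le\varepsilon^{-2}$, and reals $\theta_1,\dots,\theta_r$ with $r\le\ell$, having the following properties.

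(a) $\|\theta_jz\|\le\delta$ for every $j$ and every term $z$ of $Q\setminus U$.

(b) Call an integer $x$ *small* if $|x|\le(\ell+3)\Delta$ and $\|\theta_jx\|\le1/(4\ell)$ for all $j$. For every real $\theta$ there is $y\in\Sigma(U)$ such that $\|\theta y\|\le\varepsilon$ and $y+x\in\Sigma(U)$ for all small $x$.

**Proof.** Starting with $U_1$ empty, move a term of $Q$ into $U_1$ whenever this multiplies $|\Sigma(U_1)|$ by more than $1+\ell^{-7}$. Since $|\Sigma(U_1)|\le2\Delta^2+1$, the process stops after $O(\ell^8)$ moves. Form $U_2,\dots,U_{2K}$ successively in the same way from the terms left, where $K=\lceil1/\varepsilon\rceil$. Their union $U$ with $U_1$ has at most $\varepsilon^{-2}$ terms.

Let $B_j$ be the set of sums of at most $j$ numbers $\pm z$, with $z$ in $Q\setminus U$ and repetitions allowed. Then $|B_j|\le2j\Delta+1$. By the stopping rule and the triangle inequality, for $u\in B_j$ at most a fraction $j\ell^{-7}$ of the $y\in\Sigma(U_t)$ have $y+u\notin\Sigma(U_t)$.

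Put $J=\ell^5$. The bound on $|B_j|$ gives some $j=O(\ell^6)$ with $|B_{j+J}|\le\frac32|B_j|$. By averaging, there is $y_t\in\Sigma(U_t)$ such that $y_t+u\notin\Sigma(U_t)$ for at most a quarter of the $u\in B_{j+J}$.

Let $x\in B_J$. For $u\in B_j$, both $u$ and $x-u$ lie in $B_{j+J}$, and $|B_j|>\frac12|B_{j+J}|$. Hence some $u$ has $y_{2t-1}+u\in\Sigma(U_{2t-1})$ and $y_{2t}+x-u\in\Sigma(U_{2t})$. This proves
$$y_{2t-1}+y_{2t}+B_J\subseteq\Sigma(U_{2t-1}\cup U_{2t}).$$
Given $\theta$, the pigeonhole principle supplies a nonempty run of the $K$ numbers $y_{2t-1}+y_{2t}$ whose sum $y$ has $\|\theta y\|\le\varepsilon$. Then $y+B_J\subseteq\Sigma(U)$. It remains to choose the $\theta_j$ so that (a) holds and all small integers lie in $B_J$.

There is $j'=O(\ell^3)$ with $|B_{j'+1}|\le(1+\delta)|B_{j'}|$. Let $\varphi(\theta)$ be the mean of $e^{2\pi i\theta u}$ over $u\in B_{j'}$; it is real by symmetry. For $z$ in $Q\setminus U$,
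$$|\varphi(\theta)|\,|1-e^{2\pi i\theta z}|\le2\delta .$$
Thus $|\varphi(\theta)|\ge\frac12$ implies $\|\theta z\|\le\delta$.

Put $M=\Delta^2$, and let $\Gamma$ be the set of $\theta\in M^{-1}\mathbb Z/\mathbb Z$ with $|\varphi(\theta)|\ge\frac12$. Choose a maximal subset $\theta_1,\dots,\theta_r$ of $\Gamma$ with distinct subset sums. Then $r\le\ell$ and (a) holds. Every member of $\Gamma$ is a combination of the $\theta_j$ with coefficients $0,\pm1$. So a small $x$ has $\|\theta x\|\le\frac14$ on $\Gamma$, and
$$\sum_{\theta\in M^{-1}\mathbb Z/\mathbb Z}\varphi(\theta)^{2\ell}\cos(2\pi\theta x)\ge1-M4^{-\ell}>0 .$$
The left side is $M$ times the probability that a sum of $2\ell$ independent uniform members of $B_{j'}$ is congruent to $x$ modulo $M$. Hence $x$ is congruent to a member of $B_{2\ell j'}\subseteq B_J$. Since $(\ell+3+J)\Delta<M$, it equals that member. ∎

The next proof uses Banaszczyk's transference theorem [3]. For a lattice of rank $s$ and its dual, the Euclidean successive minima satisfy $\lambda_i\lambda^*_{s+1-i}\le s$. By John's ellipsoid theorem, the same holds with $s^{3/2}$ on the right when the minima are taken with respect to any symmetric convex body and its polar.

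**Lemma 2.** The sequence $Q$ can be split into $U,E,S$ with
$$|U|\le\varepsilon^{-2},\qquad m(U\cup E)\le\varepsilon^5\Delta,\qquad |U|+|E|\le\varepsilon^{-3}\sqrt{\Delta/\max(1,\nu(S))},$$
so that the following holds whenever $S=(z_i)$ has at least two terms and greatest common divisor 1.

There are a fraction $\theta$ with reduced denominator $q\le\max|z_i|$, numbers $\chi_i\equiv\theta z_i\pmod1$, and $y\in\Sigma(U)$ with $\|\theta y\|\le\varepsilon$, having this property. Put $\omega=\sum|\chi_i|$. If an integer $t$ is not the sum of a nonempty proper subsequence of $U\cup S$, and
$$\gamma=\frac{|t-y-\sigma(S)/2|}{R(S)}\le0.3,$$
then $q\ge2$ and
$$(1-2\varepsilon-2\gamma)\,\omega<1,\qquad \Big\|\theta(t-y)-\tfrac12\sum\chi_i\Big\|>(\tfrac12-\varepsilon-2\gamma)\,\omega.\tag4$$

**Proof.** Apply Lemma 1 and start with $S=Q\setminus U$. Lift each term $z_i$ to $v_i=(z_i,\xi_{i1},\dots,\xi_{ir})$, where $\xi_{ij}\equiv\theta_jz_i\pmod 1$ and $|\xi_{ij}|\le\delta$. These vectors lie in the discrete group of all $(x,\xi)$ with $x\in\mathbb Z$ and $\xi_j\equiv\theta_jx\pmod 1$. So the lifts of the terms of $S$ generate a lattice $\Lambda$.

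Put $L=\varepsilon^{-2}$. Call the removal of a subsequence $E'$ from $S$ *cheap* if it lowers the rank of $\Lambda$ and
$$\sqrt{m(E')}\le10L\Delta^{1/3},\qquad |E'|\le10L\sqrt{\Delta/\max(1,\nu(S\setminus E'))}.$$
Make cheap removals as long as possible, and collect the removed terms in $E$. There are at most $\ell+1$ removals, so (2) and (3) give the stated bounds on $U$ and $E$.

Now let $S$ be the final sequence, and assume it has at least two terms and greatest common divisor 1. Let $\Lambda_0$ be the sublattice of $\Lambda$ with first coordinate zero, and let $r_0\le\ell$ be its rank. The set
$$W=\Big\{\sum s_iv_i:\ |s_i|\le1,\ \sum s_iz_i=0\Big\}$$
is a symmetric convex body in the span of $\Lambda_0$. Every integer-valued linear form $\phi$ on $\Lambda_0$ extends to one on $\Lambda$. By linear programming duality,
$$\max_W\phi=\min_\mu\sum|\phi(v_i)-\mu z_i|.$$

*Claim A. No two independent integer-valued forms on $\Lambda_0$ are both at most $L$ on $W$.*

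Suppose $\phi,\phi'$ are such forms, with minimizers $\mu,\mu'$. Put
$$\rho_i=|\phi(v_i)-\mu z_i|+|\phi'(v_i)-\mu'z_i| .$$
This depends only on $|z_i|$, and $\sum\rho_i\le2L$. The integer points $u_i=(z_i,\phi(v_i),\phi'(v_i))$ span $\mathbb R^3$. Let $\rho^*>0$ be the least $\rho$ such that those with $\rho_i\le\rho$ span. Let $\nu_\rho$ be the number of distinct $|z_i|$ with $\rho_i\le\rho$.

For $\rho\ge\rho^*$, the $2\nu_\rho+1$ points $0,\pm u_i$ with $\rho_i\le\rho$ lie in a convex body of volume $4\Delta\rho^2$. A triangulation using all these points has at least $2\nu_\rho-2\ge\nu_\rho$ tetrahedra, each of volume at least $1/6$. Therefore
$$\nu_\rho\le24\Delta\rho^2\qquad(\rho\ge\rho^*).$$

Remove the terms with $\rho_i\ge\rho^*$. This lowers the rank, and the number of removed terms is at most $2L/\rho^*\le10L\sqrt{\Delta/\nu_{\rho^*}}$. Ranking by $\rho_i$ shows that the removed terms with $\rho_i\le\Delta^{-1/3}$ have mass at most $\sum24\Delta\rho_i^2\le48L\Delta^{2/3}$. The other removed terms number at most $2L\Delta^{1/3}$. By (2) and (3) the removal is cheap, a contradiction. This proves Claim A.

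If $r_0\ge1$, Claim A and the transference theorem give $r_0-1$ independent vectors of $\Lambda_0$ in $(\ell^{3/2}/L)W$. Choose an integer-valued form $\phi$ on $\Lambda$ that vanishes on them and maps $\Lambda_0$ onto $\mathbb Z$. If $r_0=0$, take $\phi=0$. Put $n_i=\phi(v_i)$.

*Claim B. Suppose $\varepsilon\le s_i\le1-\varepsilon$, and both $\sum s_iz_i$ and $\sum s_in_i$ are integers. Then $\sum s_iz_i-\sum_{i\in I}z_i$ is small for some nonempty proper set $I$ of indices of $S$.*

Since the $z_i$ have greatest common divisor 1, some $v\in\Lambda$ has the same first coordinate and the same value of $\phi$ as $\sum s_iv_i$. Their difference lies in the span of the $r_0-1$ short vectors, and is zero if $r_0\le 1$. Subtracting an integer combination of the short vectors, we may assume that it lies in $(\ell^{5/2}/L)W\subseteq\varepsilon W$.

Thus $v=\sum s_i'v_i$ with $0\le s_i'\le1$. A basic solution of this system has at most $r+1$ fractional entries. Take $I=\{i:s_i'=1\}$, modified to include the first index and exclude the second. Then $v-\sum_Iv_i$ is a point of $\Lambda$, and is a combination of at most $\ell+3$ of the $v_i$ with coefficients in $[-1,1]$. Its first coordinate is therefore small. This proves Claim B.

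Choose $\theta$ among the fractions $n_i/z_i$ to minimize $\sum|\theta z_i-n_i|$ over all real $\theta$. Put $\chi_i=\theta z_i-n_i$, and take $y$ from Lemma 1(b). By optimality there are $\eta_i\in[-1,1]$ with $\eta_i\chi_i=|\chi_i|$ and $\sum\eta_iz_i=0$.

Given $t$ as in the lemma, put $\gamma_0=(t-y-\sigma(S)/2)/R(S)$ and
$$s_i=\tfrac12+\gamma_0\operatorname{sgn}z_i+\tau\eta_i,\qquad |\tau|\le\tfrac12-\varepsilon-\gamma .$$
Then $\varepsilon\le s_i\le1-\varepsilon$ and $\sum s_iz_i=t-y$. Also
$$\sum s_in_i=\theta(t-y)-\tfrac12\sum\chi_i-\gamma_0\sum\chi_i\operatorname{sgn}z_i-\tau\omega .$$
If this were an integer for some $\tau$, Claim B and Lemma 1(b) would express $t$ as the sum of a nonempty proper subsequence of $U\cup S$. So it is never an integer. This proves (4), and shows that $\phi\ne0$, so that $r_0\ge1$.

Finally, (4) gives $\omega<3$. If $q=1$, the $\chi_i$ are integers, and at most two of them are nonzero. They are the values at the $v_i$ of a nonzero linear form on $\Lambda$, so removing the corresponding terms would be cheap. Hence $q\ge2$. ∎

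**Proof of Theorem 4.** Let $F(\Delta)$ be the greatest mass of a minimal zero-sum sequence $T$ in $[-\Delta,\Delta]$. By the length bound and (2), $F(\Delta)\le2\Delta^2$. We shall prove
$$\begin{aligned}\sqrt{m(T)}&\le\sqrt{3\Delta}+O(\sqrt{\varepsilon\Delta})+\sqrt{F(\Delta^{0.6})},\\ \sqrt{m(T^\pm)}&\le\sqrt{2\Delta}+O(\sqrt{\varepsilon\Delta})+\sqrt{F(\Delta^{0.6})}.\end{aligned}\tag5$$
The first inequality, applied with $[\Delta^{0.6}]$ in place of $\Delta$, gives $\sqrt{F(\Delta^{0.6})}=O(\Delta^{0.36})$. Since $\sqrt{\varepsilon\Delta}=\Delta^{0.49}$, squaring (5) then proves the theorem. Small $\Delta$ are covered by the choice of $C$.

*Step 1. Removing near-common divisors.* Suppose $m(T)\ge2\Delta$, and for some $q\ge2$ the terms not divisible by $q$ have mass less than $\varepsilon^3\Delta$. Their sum is divisible by $q$. Any $q$ integers contain a nonempty subsequence with sum divisible by $q$. So these terms split into blocks of at most $q$ terms, each block having sum divisible by $q$.

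Replace each block by its sum, and divide the whole sequence by $q$. The result is again minimal zero-sum in $[-\Delta,\Delta]$. Each of $\sqrt{m(T)}$ and $\sqrt{m(T^\pm)}$ falls by at most $\sqrt{\varepsilon^3\Delta}$. Since $R(T)$ is at least halved, this operation can be repeated at most $\ell+1$ times, and the total loss is $O(\sqrt{\varepsilon\Delta})$.

If the process ends with $m(T)<2\Delta$, then (5) holds. We may therefore assume that $m(T)\ge2\Delta$ and that no such $q$ exists. By (3), every subsequence $S$ with $m(T\setminus S)=O(\varepsilon^4\Delta)$ then has this property:

$(*)$ $m(S)\ge1.9\Delta$, and for every $q\ge2$ the terms of $S$ not divisible by $q$ have mass at least $\varepsilon^3\Delta/2$.

In particular such an $S$ has greatest common divisor 1.

We also record a count. Let $\theta$ have reduced denominator $q\le D$, and let $\chi_i\equiv\theta z_i\pmod1$. Any terms with $|z_i|\le D$ and $q\nmid z_i$ have mass at most
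$$3D\sum|\chi_i|,\tag6$$
the sum being taken over those terms. Indeed, each value of the positive integer $q\|\theta z_i\|$ is taken by at most $2D/q+1\le3D/q$ absolute values. Ranking by this integer gives $z_i$ a rank at most $3D|\chi_i|$.

*Step 2. The terms with $|z|>\varepsilon^4\Delta$ have mass greater than $\varepsilon^4\Delta$.* Otherwise apply Lemma 2 to the remaining terms. The resulting $S$ satisfies $(*)$.

The sequence $T'=T\setminus(U\cup S)$ has a subsequence $Y$ with $|\sigma(Y)-\sigma(T')/2|\le\Delta/2$. By minimality, $t=-\sigma(Y)$ is not the sum of a nonempty proper subsequence of $U\cup S$. Since $\sigma(T)=0$,
$$|t-y-\sigma(S)/2|\le\Delta/2+R(U)/2\le(1+\varepsilon^2)\Delta/2 .$$
Also $R(S)\ge m(S)\ge1.9\Delta$, so $\gamma\le0.3$. Lemma 2 gives $2\le q\le\varepsilon^4\Delta$ and $\omega<3$. By (6), the terms of $S$ not divisible by $q$ have mass at most $9\varepsilon^4\Delta$. This contradicts $(*)$.

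*Step 3. Almost all the $\chi_i$ have one sign.* Now apply Lemma 2 to $T$ itself, with $t=0$. Again $S$ satisfies $(*)$. Put
$$H=\max\big(\Delta/\nu(S),\sqrt\Delta\big),\qquad n_0=|U|+|E|.$$
By (2), a subsequence of $S$ of mass at least $\lambda\Delta$, where $\lambda\le1$, has at least $\lambda H$ terms. Since $\sqrt H\ge\varepsilon^{-12.5}$,
$$n_0\le\varepsilon^{-3}\sqrt H\le\varepsilon^{9.5}H.$$

By Step 2 and (3), the terms of $S$ exceeding $\varepsilon^4\Delta$ in absolute value have mass at least $\varepsilon^4\Delta/2$. Hence $R(S)\ge\varepsilon^8\Delta H/2$. Both $|y|$ and $|\sigma(S)|$ are at most $n_0\Delta$, so $\gamma\le3\varepsilon^{1.5}\le\varepsilon$. Using $\|\theta y\|\le\varepsilon$, we obtain from (4)
$$\omega\le1+O(\varepsilon),\qquad \Big|\sum\chi_i\Big|\ge\omega-O(\varepsilon).$$
After negating $\theta$ and all the $\chi_i$ if necessary,
$$\sum_{\chi_i<0}|\chi_i|=O(\varepsilon).$$

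By $(*)$, at least $\varepsilon^3H/2$ terms of $S$ are not divisible by $q$. Each has $|\chi_i|\ge1/q$, and $\omega\le2$. Therefore $q\ge\varepsilon^3H/4$, which gives
$$n_0+1\le\varepsilon q,\qquad \Delta/q\le\Delta^{0.6}.$$

*Step 4. Discarding two small parts.* Let $X$ consist of the terms with $\chi_i<0$. There are $O(\varepsilon q)$ of them. None is divisible by $q$, because each has $0<|\chi_i|<1$. So (6) gives $m(X)=O(\varepsilon\Delta)$.

The terms with $\chi_i=0$ are multiples of $q$. We may assume that their sum is nonnegative, by negating $T$ and $\theta$ while keeping the $\chi_i$. Let $Z$ consist of all the negative ones, together with just enough of the positive ones to make $0\le\sigma(Z)<\Delta$.

The sequence $Z$ is a proper subsequence of $T$, so it has no nonempty zero-sum subsequence. If it is nonempty, closing it and dividing by $q$ gives a minimal zero-sum sequence in $[-\Delta/q,\Delta/q]$. Hence $m(Z)\le F(\Delta^{0.6})$.

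Put $S'=S\setminus(X\cup Z)$. Every term of $S'$ has either $\chi_i\ge1/q$, or $\chi_i=0$ and $z_i>0$. Since $\sigma(T)=0$,
$$|\sigma(S')|\le(n_0+|X|+1)\Delta=O(\varepsilon q\Delta).$$

*Step 5. A ranking of $S'$.* Write $\theta=P/q$ in lowest terms, and let $\kappa$ be 1 or 2. Choose an integer $N$ with $\kappa\Delta<N\le\kappa\Delta+q$ such that $u=(PN+1)/q$ is an integer. Then $u$ is prime to $N$. For the terms of $S'$ define
$$\psi_i=N\chi_i+z_i/q=uz_i-N(\theta z_i-\chi_i).$$
The first expression shows that $\psi_i>0$. The second shows that $\psi_i$ is an integer congruent to $uz_i$ modulo $N$. Since $q\le\Delta$,
$$\sum\psi_i\le N\omega+\sigma(S')/q\le(\kappa+1)\Delta+O(\varepsilon\Delta).$$

If $\psi_i=\psi_j$, then $z_i\equiv z_j\pmod N$. For $\kappa=2$ this forces $z_i=z_j$. For $\kappa=1$ it does so when the two terms have the same sign.

Give each absolute value the least $\psi_i$ among its terms. This is a ranking of $S'$ when $\kappa=2$. Done for each sign separately, it is a ranking of $S'^+$ and of $S'^-$ when $\kappa=1$. Thus
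$$m(S')\le3\Delta+O(\varepsilon\Delta),\qquad m(S'^\pm)\le2\Delta+O(\varepsilon\Delta).$$
Restoring $U\cup E$, $X$ and $Z$ by means of (3) proves (5). ∎
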